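# Asymptotically Delay Optimal Coding for In-Order Broadcast with Finite Receiver Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station broadcasts a file of $F$ packets to $N$ receivers over independent memoryless channels, each ON with a fixed probability $p$. Every receiver has a buffer of $K$ packets and writes the file, in order, to an output that it cannot read back. We determine the *overhead*, the fraction by which the expected completion time exceeds $F/p$, when the code is optimized together with the schedule. Our results are asymptotic: $N\to\infty$, both $K$ and the packet length are $N^{o(1)}$, packets have at least $\ln(NF)$ bits, and $F\ge(K\ln N)^2$.

If $K/\ln N\to\infty$, the least overhead of a scalar linear network code with arbitrary feedback is $(1+o(1))\sqrt{2(1-p)\ln N/K}$. Chunked Random Linear Network Coding (RLNC) with the Least Received policy attains it. The least overhead over *all* codes is asymptotically $2/3$ of this value, and it is attained by a tapered form of RLNC. For every $K\ge1$, the least overhead over all codes has order $\sqrt{\ln N/K}$. If receivers only acknowledge the entire file, both results on general codes hold with $\ln(NF)$ in place of $\ln N$.

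## I. Introduction

RLNC over an entire file makes almost every received packet useful, but each receiver must store the whole file before it can decode. Chunked RLNC codes within batches of $K$ packets. A receiver then stores only $K$ packets and delivers the file in order, at the price of a longer transfer.

Skevakis, Lambadaris and Halabian [1], following [2], [3], studied this price in a one-hop broadcast. Their *Least Received (LR)* policy transmits the earliest batch needed by a connected receiver. They argued that LR is the best batch scheduling policy, and approximated the smallest $K$ that meets a given delay constraint. They left open the case of minimal feedback, where receivers acknowledge only the complete file.

The requirements behind that work are limited storage and ordered delivery. Neither forces us to use batches. The base station could use overlapping or sliding windows, adapt its coefficients to the feedback, split packets, or code nonlinearly. We ask how fast *any* scheme can be under these two requirements.

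### A. Contributions and Related Work

All results hold in the asymptotic regime (1) of Section II. The *contributions* are:

1. The optimal overhead over all codes when $K\gg\ln N$, including its constant. A new code, *tapered RLNC*, matches the overhead of LR with $4/9+o(1)$ of its buffer, and no code needs less.
2. A proof that, for $K\gg\ln N$ and full feedback, LR has asymptotically optimal overhead among all scalar linear codes. The gain in item 1 is therefore out of reach of linear combinations of whole packets.
3. The order of the optimal overhead for every $K$. For $K\ll\ln N$ the optimal throughput has order $\sqrt{K/\ln N}$. Sending batches one after another gives only $O(K/\ln N)$.
4. The counterparts of items 1 and 3 under minimal feedback.

Earlier studies fall into two groups. The first analyses particular network codes. Eryilmaz et al. [4] and Xie and Weber [7] studied the delay of a batch. Swapna et al. [5] and Yang and Shroff [6] showed that the throughput of block coding has a transition at $K=\Theta(\ln N)$. These works do not bound other codes with the same buffer. Haeupler et al. [8] proved that RLNC is optimal with finite buffers at forwarding nodes, which is a different constraint from in-order decoding in bounded space.

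The second group concerns streaming. Our receiver model is that of Gupta, Guruswami and Singhal [9]. They showed that, against a constant fraction of adversarial errors, decoding $n$ bits in space $s$ requires length about $n^2/s$. Section V adapts their idea of decoding one part of the message per pass, and their moving-interval lower bound. Their bounds do not address rates near capacity. Leong and Ho [10] divide each packet evenly among the active messages, and prove optimality under deadlines by combining several erasure patterns. That staggering halves the memory of an interleaver is classical [11]. Tapered RLNC uses both devices, with an uneven division. Sahai [12] and Lee et al. [13] use a genie and a change of measure to bound decoding *delay*, and Joshi et al. [14] study the tradeoff between throughput and in-order delay. Our converses also use a genie and a change of measure, but there are no deadlines, and receivers may discard data or fall behind.

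Section II gives the model and the results. Section III proves the lower bounds for large buffers, and Section IV analyses the codes that match them. Section V treats small buffers and Section VI concludes.

## II. Problem Statement - Main Results

### A. System Model

*Channel:* Time is slotted. In each slot, each of the $N$ receivers is ON with probability $p\in(0,1)$, independently across slots and receivers. An ON receiver obtains the transmitted packet, and an OFF receiver observes an erasure. We write $q=1-p$.

*Base Station:* The file $W$ consists of $F$ packets of $B$ independent uniform bits. In slot $t$ the base station sends a packet $X_t$ of $B$ bits. Under *full feedback*, $X_t$ is any function of $W$ and of all channel states up to and including slot $t$. Under *minimal feedback*, $X_t$ is a function of $W$ alone, and the base station only learns when to stop.

*Receivers:* The *state* of a receiver consists of a buffer of $KB$ bits, initially zero, and its *position*, the amount of data it has delivered. In each slot, a rule maps the state and the observation to a new buffer and to a string, possibly empty, which is appended to the output. The rule is defined for all inputs and may depend on the receiver and on the slot. Computation within a slot is unrestricted. The output cannot be read back, and it must always be a prefix of $W$. The *completion time* $T$ is the first time at which all receivers have delivered $W$.

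*Scalar Linear Codes:* We also consider the usual network coding model, with full feedback. Packets are elements of $\mathbb F=GF(2^B)$, and $X_t=\langle v_t,W\rangle$ for a vector $v_t\in\mathbb F^F$. A buffer holds the values of a subspace $M\subseteq\mathbb F^F$ of dimension at most $K$. In slot $t$, let $M'=M+\operatorname{span}(v_t)$ if the receiver is ON, and $M'=M$ otherwise. A *legal move* delivers some number of the next packets, whose unit vectors must lie in $M'$, and keeps a subspace of $M'$ of dimension at most $K$. The vectors and moves may depend on all channel states so far. As in [1], coefficients are conveyed and stored for free.

Shared randomness can be fixed without increasing $\mathbb E[T]$. We therefore use it in constructions and omit it in lower bounds.

### B. Problem Statement

The *overhead* of a scheme is $p\,\mathbb E[T]/F-1$. Let $D^*$ be its infimum over all schemes, and $D^*_{\rm lin}$ its infimum over scalar linear codes. Put

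$$\Lambda=\ln N\ \text{ under full feedback},\qquad \Lambda=\ln(NF)\ \text{ under minimal feedback}.$$

We fix $p$ and consider any sequence of positive integers $(N,F,K,B)$ such that

$$\Lambda\to\infty,\qquad \ln(KB)=o(\Lambda),\qquad \ln(NF)\le B,\qquad F\ge(K\Lambda)^2. \tag{1}$$

The third condition says that an address and a sequence number take $O(1)$ packets. Under full feedback it allows files far longer than any power of $N$.

### C. Main Results

**Theorem 1.** *Assume (1) and $K/\Lambda\to\infty$. Under either form of feedback,*

$$D^*=(1+o(1))\sqrt{\frac{8q\Lambda}{9K}}.$$

**Theorem 2.** *Assume (1), $K/\Lambda\to\infty$ and full feedback. Then*

$$D^*_{\rm lin}=(1+o(1))\sqrt{\frac{2q\Lambda}{K}},$$

*and chunked RLNC with the LR policy has this overhead.*

**Theorem 3.** *Along every sequence satisfying (1), under either form of feedback, $D^*=\Theta(\sqrt{\Lambda/K})$.*

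Theorem 2 is an asymptotic statement. It neither uses nor implies the exact optimality among batch policies stated in [1].

## III. Proof of the Lower Bounds in Theorems 1 and 2

### A. Notation - Definitions

In this section $K/\Lambda\to\infty$. Of the last condition in (1), we use only $F\ge K^2$.

- $\varepsilon=\sqrt{q\Lambda/K}$. Thus $\varepsilon\to0$ and $1/K=o(\varepsilon^2)$.
- Lengths, positions and entropies are measured in packets, that is, in units of $B$ bits. A receiver index, a position, or a slot number up to $e^{3B}$ takes $2^{O(B)}$ values and so has entropy $O(1)$. A state has entropy at most $K+O(1)$.
- $P_i(t)$ is the position of receiver $i$ after slot $t$. The part of the file between positions $x$ and $y$ is $W(x,y]$.
- An event is *negligible* if its probability is $O(2^{-B})$, which is $o(1/K)$.
- A *pattern* is a set of ON slots. We write $\mu$ for the law under which slots are ON independently with probability $p$.
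- A *run* is an execution of a receiver's rule over consecutive slots, from some state and with some pattern, not necessarily the actual ones. It *delivers* an interval of positions if its output covers the interval and agrees with $W$ there. For scalar linear codes, a run is a sequence of legal moves.

### B. Roadmap of the proof

We first remove the feedback. Any fast scheme contains a stretch of slots in which one receiver decodes a piece of the file under all patterns, except for a set of measure about $e^{-\Lambda}$. That receiver must then survive every degradation of its channel whose relative entropy is somewhat below $\Lambda$.

Next we show that, at rates near capacity, the recently received information that has not been delivered is at most about $K$.

Finally we consider an observer whose channel is ON with probability only $p-\delta$. A genie reveals some of the missing packets later, when most of their content has been decoded. The observer obtains the whole piece, and this bounds the rate. The two theorems differ in the choice of the degradation.

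### C. Details of the proof

#### 1) Reduction to a single receiver

Fix constants $0<c<c'$, with $c'<\sqrt{8/9}$ for Theorem 1 and $c'<\sqrt2$ for Theorem 2. Let $n=\lfloor(1+c\varepsilon)F/p\rfloor$. Suppose that, along a subsequence, there are schemes with

$$\Pr(T\le n)\ge1/K. \tag{2}$$

We will reach a contradiction. It follows that every scheme has $\mathbb E[T]\ge(1-1/K)(1+c\varepsilon)F/p$ for large $\Lambda$, which gives both lower bounds.

We begin with a cut-set bound, which holds for every $K$.

**Lemma 1.** *There is an absolute integer constant $C$ with the following property. Divide a horizon of at most $e^{3B}$ slots into blocks of $w$ slots. Outside a negligible event, both statements below hold in every block.*

*(a) If $r\ge1$ runs with patterns $A_1,\dots,A_r$ are fed the same packets, the union of the intervals they deliver has length at most $|A_1\cup\dots\cup A_r|+r(K+C+w/B)$. The exceptional event for this statement depends only on $W$.*

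*(b) Each actual receiver advances by at most $K+C$ plus its number of ON slots.*

*For scalar linear codes, both statements always hold.*

The proof is in Appendix A. The next lemma is deduced from it in Appendix B.

**Lemma 2.** *Assume (2) and fix $\gamma\in(0,1/3)$. For large $\Lambda$ there are integers $\ell$ and $G$ with*

$$K^2\le\ell\le e^{\gamma\Lambda},\qquad p(1-c'\varepsilon)\ell\le G\le\ell, \tag{3}$$

*for which the following holds.*

*(a) For a general scheme, there are a receiver $i$, a time $s$, a position $z$ and an event $\mathcal E$ of probability at least $2^{-O(B)}$ with this property. At every outcome in $\mathcal E$ we have $P_i(s)\le z$. Moreover, the run of receiver $i$ from its actual state at time $s$, fed the actual packets $X_{s+1},\dots,X_{s+\ell}$, delivers $(z,z+G]$ for all patterns outside a set of $\mu$-measure at most $e^{-(1-3\gamma)\Lambda}$.*

*(b) For a scalar linear code, there are $v_1,\dots,v_\ell\in\mathbb F^G$ and a subspace $M_0\subseteq\mathbb F^G$ of dimension at most $K$ with this property. For all patterns outside a set of $\mu$-measure at most $e^{-(1-3\gamma)\Lambda}$, some run from $M_0$ delivers all $G$ packets.*

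For the rest of this section we number these slots $1,\dots,\ell$ and let $W$ denote the piece of $G$ packets. Positions are measured from the start of the piece and clipped to $[0,G]$.

The following standard change of measure (Appendix C) specifies the degradations that the receiver survives.

**Lemma 3.** *Fix $\lambda<1$. Generate a pattern slot by slot, where slot $t$ is ON with conditional probability $p-\delta_t$ given the history. Suppose that $0\le\delta_t\le2\varepsilon$ and $\sum_t\delta_t^2\le2pq\lambda\Lambda$ always. If $\gamma$ is small enough in terms of $p$ and $\lambda$, and $\Lambda$ is large, then any fixed set of $\mu$-measure at most $e^{-(1-3\gamma)\Lambda}$ contains the pattern with probability at most $e^{-3\gamma\Lambda}$.*

#### 2) Information that is received but not delivered

A receiver may discard data, so the size of its buffer does not directly bound the undelivered information that it has received. Near capacity, however, it cannot afford to discard much.

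Consider a pattern $A$ and a family of at most $2^{O(B)}$ runs over slots $1,\dots,\ell$. The runs are fed the same packets, their patterns are subsets of $A$, and each of them delivers $W$. Condition all entropies on a variable that determines $A$, the patterns of the runs and their starting states. Let $Q(a,b]$ be the packets in the slots of $A\cap(a,b]$.

**Lemma 4.** *Suppose that $H(W)\ge G-O(K)$ and $\mathbb E|A|\le G+O(\varepsilon\ell)$. Let*

$$0=a_0\le t_1\le a_1\le\dots\le t_J\le a_J=\ell,\qquad J=O(\ell/K),$$

*be fixed times. For each $j$ fix a run of the family, and let $\widehat W_j$ be the prefix of $W$ that it has delivered by time $t_j$. Then there are $\xi_j\ge0$ with $\sum_j\xi_j=o(\ell)$ such that*

$$H\big(Q(a_{j-1},t_j]\ \big|\ Q(0,a_{j-1}],\widehat W_j\big)\le K+\xi_j .$$

The proof is in Appendix D.

#### 3) Arbitrary codes

Choose $d$ with $3c'/2<d<\sqrt2$, and put $\delta=dp\varepsilon$. Let $m$ be a large constant. Divide the $\ell$ slots into $k^*=\lceil\ell/w\rceil$ *rounds* of $w=\lceil3K/(pm)\rceil$ slots, the last possibly shorter.

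Let $S$ be the starting state in Lemma 2(a), and give $\Omega=(W,S,X_1,\dots,X_\ell)$ its law conditional on $\mathcal E$. Independently of $\Omega$, draw independent labels $U_t\in\{0,\dots,m+1\}$ with

$$\Pr(U_t\le j)=p-\delta(1-j/m),\qquad 0\le j\le m.$$

Put $A=\{t:U_t\le m\}$. For $1\le k\le k^*$, define the pattern $V_k\subseteq A$ as follows. A slot of round $k-j$, where $0\le j<m$, is ON if and only if $U_t\le j$. In all other rounds $V_k$ agrees with $A$. The channel thus deteriorates linearly up to round $k$.

For each $V_k$,

$$\sum_t\delta_t^2\le w\delta^2\sum_{j=1}^m\frac{j^2}{m^2}=(1+o(1))\,d^2pq\Lambda\,\frac{(m+1)(2m+1)}{2m^2}.$$

Since $d^2<2$, we can fix $m$ so that Lemma 3 applies for all small $\gamma$. Let $\Sigma$ be the event that the runs with patterns $V_1,\dots,V_{k^*}$ all deliver $W$. Applying Lemma 3 for each value of $\Omega$ gives $\Pr(\Sigma)\ge1-\ell^{-2}$.

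From now on we condition on $\Sigma$. This changes the expected number of slots with any given labels by $O(1)$. The pair $(W,U)$ has density at most $2^{O(B)}$ with respect to a uniform $W$ and independent labels. Hence $H(W\mid U)\ge G-O(1)$, and $H(W\mid U,S)\ge G-O(K)$. So Lemma 4 applies, with entropies conditioned on $(U,S)$.

Let $Z_k$ be the packets received under $V_k$ in rounds $1,\dots,k$, with $Z_0$ empty. Let $\mathcal N_k$ consist of the slots of round $k-j$ that have label $j+1$, for $0\le j<m$. Then $Z_{k+1}$ consists of $Z_k$, the packets $X_{\mathcal N_k}$, and the packets of round $k+1$ with label $0$. Given $(U,S)$, the packets $Z_{k^*}$ determine $W$. The chain rule yields

$$G-O(K)\le(p-\delta)\ell+\sum_{k=1}^{k^*-1}H(X_{\mathcal N_k}\mid Z_k,U,S). \tag{4}$$

The sum is the information supplied by the genie. We bound it by a sampling inequality that tolerates a weak dependence between the labels and the data (Appendix E). Here $\mathrm{KL}$ denotes relative entropy in nats.

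**Lemma 5.** *Let $X=(X_1,\dots,X_L)$ be packets, with $L\le e^B$, and let $\Theta$ be a discrete random variable. Let $U=(U_1,\dots,U_L)$ be labels from a set of size at most $2^B$. The label $U_t$ places $t$ in at most one of two sets $\mathcal K$ and $\mathcal N$. Let $\nu$ be a product law for the labels, under which $\Pr(t\in\mathcal N)\le\alpha\le\beta\le\Pr(t\in\mathcal K)$ for all $t$. If $\mathbb E\,\mathrm{KL}(\mathrm{law}(U\mid X,\Theta)\,\|\,\nu)\le\iota$, then*

$$H(X_{\mathcal N}\mid X_{\mathcal K},U,\Theta)\le\frac\alpha\beta H(X_{\mathcal K}\mid U,\Theta)+O(1+\sqrt{L\iota}),$$

*with an absolute implied constant.*

Fix $k<k^*$ and put $a=\max\{0,(k-m)w\}$. Let $\widehat W_k$ be the prefix delivered under $V_k$ by time $kw$, and let $y_k$ be its length. Apply Lemma 5 to the slots $(a,kw]$, with

$$\mathcal K=V_k\cap(a,kw],\qquad\mathcal N=\mathcal N_k,\qquad\alpha=\delta/m,\qquad\beta=p-\delta.$$

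Let $\Theta$ consist of $S$, the labels outside $(a,kw]$, $Q(0,a]$ and $\widehat W_k$.

To check the hypothesis, note that $(X,\Theta)$ is a function of $\Omega$, the outside labels and $y_k$. Compare the law of $(\Omega,U,y_k)$ with the product of the original laws of $\Omega$ and $U$ and a uniform law for $y_k$. Its density is at most $(\ell B+1)/\Pr(\Sigma)$. By the chain rule and convexity of relative entropy, the logarithm of this bound is a valid $\iota$. So we may take $\iota=2\gamma\Lambda$.

Since $\widehat W_k$ is a function of $(Z_k,U,S)$, and $X_{\mathcal K}$ is part of $Q(a,kw]$, we obtain

$$H(X_{\mathcal N_k}\mid Z_k,U,S)\le\frac{\delta\,h_k}{m(p-\delta)}+O(\sqrt{\gamma\Lambda K}),$$

where $h_k=H(Q(a,kw]\mid Q(0,a],\widehat W_k,U,S)$.

For $k$ in one residue class modulo $m$, the intervals $(a,kw]$ are consecutive and start at $0$. Apply Lemma 4 to each class, with $t_j$ the right endpoints and the last interval extended to $\ell$. This gives $\sum_kh_k\le(1+o(1))K\ell/w$. As $K/(mpw)\to1/3$, inequality (4) becomes

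$$G\le p\ell-\delta\ell+\tfrac13\delta\ell+O(m\sqrt\gamma)\,\varepsilon\ell+o(\varepsilon\ell).$$

The constant in $O(m\sqrt\gamma)$ depends only on $p$. Comparing with (3), we get $c'\ge2d/3-O(m\sqrt\gamma)$. This is false for small $\gamma$, which proves the lower bound of Theorem 1. ∎

#### 4) Scalar linear codes

A scalar packet is either entirely new or entirely redundant. This lets us concentrate the degradation on the new packets.

Choose $d\in(c',\sqrt2)$, a constant $\eta>0$ with $(1+\eta)d^2<2$, and an integer $m$ with $(1-2/m)d>c'$. Put $\delta=dp\varepsilon$ and $\kappa=\lfloor(1+\eta)K/p\rfloor$. Divide the slots into *windows* $(a_{j-1},a_j]$, $1\le j\le J$, of $m\kappa$ slots, the last possibly shorter.

Draw independent labels $U_t$, equal to $0,1,2$ with probabilities $p-\delta,\delta,q$. Put $A=\{t:U_t\le1\}$. Let $E_y$ be the span of the first $y$ unit vectors, and let

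$$O_j=M_0+\operatorname{span}\{v_t:t\in A,\ t\le a_{j-1}\}.$$

Call a slot $t$ of window $j$ *$y$-fresh* if

$$v_t\notin O_j+E_y+\operatorname{span}\{v_u:a_{j-1}<u<t,\ U_u=0\}.$$

This is determined by the labels before $t$. For $0\le y\le G$, let $I_{j,y}$ be the first $\kappa$ slots of window $j$ that are $y$-fresh, or all of them if there are fewer. Obtain $V_{j,y}$ from $A$ by removing the slots of $I_{j,y}$ with label $1$.

These patterns satisfy $\sum_t\delta_t^2\le\kappa\delta^2\le(1+\eta)d^2pq\Lambda$, and there are $O(\ell^2)$ of them. Also $\delta\kappa/\Lambda\to\infty$. By Lemma 3 and Chernoff bounds, for small $\gamma$ the following all hold with probability $1-o(1)$:

- Every $V_{j,y}$ has a run that delivers all $G$ packets.
- Every $I_{j,y}$ has at most $2\delta\kappa$ labels $1$. If $|I_{j,y}|=\kappa$, it has at least $(1+\eta/2)K$ labels $0$.
- Every window has at most $2\delta m\kappa$ labels $1$.
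- There are at most $(p-\delta)\ell+o(\delta\ell)$ labels $0$ in total.

For the second item, the labels of successive fresh slots can be read from an i.i.d. sequence, because freshness is determined in advance.

Fix such labels and such runs. Take $W$ uniform in $\mathbb F^G$ and condition on its values on $M_0$. Entropies are now dimensions, and the hypotheses of Lemma 4 hold.

Let $R_j$ be the span of $O_j$ and the vectors with label $0$ in window $j$. Let $y_j$ be the largest $y$ with $E_y\subseteq R_j$. If a slot of window $j$ is not $y_j$-fresh, its vector lies in $R_j$. Call the window *crowded* if $|I_{j,y_j}|=\kappa$.

**Claim:** *Only $o(\ell/K)$ windows are crowded.*

In a crowded window, let $t_j$ be the last slot of $I_{j,y_j}$. Up to time $t_j$, the run with pattern $V_{j,y_j}$ receives only vectors of $R_j$. It has therefore delivered at most $y_j$ packets. The vectors of $I_{j,y_j}$ with label $0$ are independent modulo $O_j+E_{y_j}$. So the entropy in Lemma 4 is at least $(1+\eta/2)K$, and $\xi_j\ge\eta K/2$. Choosing $t_j$ and the run arbitrarily in the other windows, we obtain the claim from $\sum_j\xi_j=o(\ell)$.

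The increment $\dim O_{j+1}-\dim O_j$ exceeds the number of labels $0$ in window $j$ by at most $2\delta\kappa$ if the window is not crowded. It does so by at most $2\delta m\kappa$ in any case. Since $O_{J+1}=\mathbb F^G$,

$$G\le K+(p-\delta)\ell+2\delta\kappa J+o(\delta\ell)=p\ell-(1-2/m-o(1))\,\delta\ell.$$

This contradicts (3) and proves the lower bound of Theorem 2. ∎

## IV. Expected File Transfer Completion Time

We now prove the matching upper bounds. Again $K/\Lambda\to\infty$, and we fix $\eta\in(0,1)$. We use two standard facts.

- Consider a sum of independent $[0,1]$-valued variables with variance at most $\sigma^2$, where $\sigma^2/\Lambda\to\infty$. By Bernstein's inequality, for large $\Lambda$ it falls more than $(1+\eta-o(1))\sigma\sqrt{2\Lambda}$ below its mean with probability at most $e^{-(1+\eta)\Lambda}$.
- Suppose that uniformly random linear equations, over $GF(2)$ or $\mathbb F$, exceed the unknowns by three packets' worth. They fail to have full rank with probability at most $2^{-3B}\le e^{-2\Lambda}$.

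### A. Chunked RLNC with the LR policy

Suppose that all receivers have decoded the batches before a given one. Under LR, each receiver that still needs this batch obtains a random combination of it whenever it is ON. Let $n_0=\lceil(1+(1+\eta)\sqrt2\,\varepsilon)K/p\rceil$.

By the two facts, all receivers decode the batch within $n_0$ slots, except with probability at most $2e^{-\eta\Lambda}=o(\varepsilon)$. The same holds in each later period of $n_0$ slots. Hence

$$\mathbb E[T]\le\lceil F/K\rceil\,n_0\,(1+o(\varepsilon)).$$

The overhead is at most $(1+\eta+o(1))\sqrt2\,\varepsilon$. Since $\eta$ is arbitrary, Theorem 2 follows. ∎

### B. Tapered RLNC

Spreading a chunk over many slots averages out the erasures, but the data that arrive early occupy the buffer for longer. We therefore let a chunk's share of each packet grow linearly until the chunk is decoded.

*The code.* Fix an integer $m$. Choose multiples $g_1,\dots,g_m$ of $1/B$ that sum to $1$ and satisfy

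$$g_j=\frac{2j}{m(m+1)}+o(1).$$

For large $\Lambda$,

$$\sum_jg_j^2\le\frac4{3m},\qquad\sum_j(g_1+\dots+g_j)=\frac{m+2}3+o(1).$$

Put

$$w=\left\lfloor\frac{3K}{(p+2\eta)(m+2)}\right\rfloor,\qquad\sigma^2=\frac{4pqw}{3m},\qquad K_0=\left\lfloor pw-(1+\eta)\sigma\sqrt{2\Lambda}\right\rfloor-3.$$

Divide time into rounds of $w$ slots, and the data into chunks of $K_0$ packets. Chunk $u$ is sent in rounds $u,\dots,u+m-1$. In the $j$-th of these rounds it occupies $g_jB$ bits of every packet. Each such bit is an independent, uniformly random parity of the chunk.

A receiver stores the bits that it obtains for the chunks being sent. At the end of a chunk's last round, it solves for the chunk, delivers it and frees the space. It gives up if the equations lack full rank, or as soon as a round has more than $(p+\eta)w$ ON slots. It never delivers a wrong bit.

*Storage.* The stored bits amount to at most

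$$(p+\eta)w\sum_j(g_1+\dots+g_j)\le\Big(\frac{p+\eta}{p+2\eta}+o(1)\Big)K$$

packets. The last $mw$ channel states and a few flags take $O(K)=o(KB)$ further bits. So the buffer suffices.

*Reliability.* The amount received for a chunk has mean $pw$ and variance $pqw\sum_jg_j^2\le\sigma^2$. A round has too many ON slots with probability at most $e^{-2\eta^2w}$. By the two facts, a given receiver gives up in a given round with probability $O(e^{-(1+\eta)\Lambda})$.

*Retransmissions.* Under minimal feedback, treat the file as one *segment* of $F_0=F$ packets. Under full feedback, divide it into $\lfloor F/K^2\rfloor$ equal segments of $F_0\in[K^2,2K^2]$ packets, using at most $F/K^2$ packets of padding.

An *attempt* consists of $K$ slots announcing whether the segment number is odd or even, followed by the code for that segment. The base station repeats the attempt until all receivers have the segment. A receiver takes part if it hears an announcement and needs the segment, and it skips chunks that it has already delivered.

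An attempt lasts at most $K+(F_0/K_0+m)w$ slots. It fails for some receiver with probability $O(NF_0e^{-(1+\eta)\Lambda})=o(\varepsilon)$. The overhead is therefore at most

$$\frac{pw}{K_0}-1+o(\varepsilon)=(1+\eta+o(1))\sqrt{\frac{(p+2\eta)(m+2)}{pm}}\ \sqrt{\frac{8q\Lambda}{9K}}.$$

Letting $\eta\to0$ and $m\to\infty$ completes the proof of Theorem 1. ∎

The code needs only one acknowledgement per receiver and segment, and no channel state information.

## V. Small Buffers - Proof of Theorem 3

It suffices to treat subsequences along which $K/\Lambda$ has a limit in $[0,\infty]$. Theorem 1 covers the limit $\infty$.

### A. Upper bound

If $K=O(\Lambda)$, we may use only part of the buffer and assume $K\le\Lambda$. Put

$$m=\lceil\sqrt{\Lambda/K}\rceil,\qquad b=\lfloor(B-1)/m\rfloor,\qquad k=\lceil Km/4\rceil.$$

A chunk is a polynomial of degree less than $k$ over $GF(2^b)$. A segment consists of $m$ chunks, so it holds at least $\sqrt{K\Lambda}/8$ packets.

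An attempt lasts $\lceil C_1\Lambda\rceil$ slots, for a constant $C_1$. Each slot of the attempt has its own field element, which is possible since $b=\Omega(\sqrt\Lambda)$. The packet carries the values of *all* $m$ polynomials at that element, and one bit for the parity of the segment number.

A receiver clears its buffer when an attempt starts. It keeps point-value pairs only for the next chunk that it needs, and delivers that chunk when the $k$-th pair arrives. The stored pairs take at most $2b(k-1)\le KB/2$ bits, which leaves room for a counter. The whole segment requires at most $mk\le2\Lambda$ ON slots. For large $C_1$, an attempt thus fails for a given receiver with probability at most $e^{-2\Lambda}$.

Under full feedback, repeat each attempt until all receivers have the segment. Under minimal feedback, cycle through the segments, so that the slot number identifies the segment. A cycle then fails with probability at most $NFe^{-2\Lambda}=o(1)$. In both cases $\mathbb E[T]=O(F\sqrt{\Lambda/K})$.

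### B. Lower bound

*Case 1) $K/\Lambda\to0$.* Fix $\beta\in(0,1/2]$ with $q^{8\beta^2}\ge e^{-1/2}$, and put

$$w=\lceil\beta\sqrt{K\Lambda}\rceil,\qquad K_1=K+C+1,\qquad J=\lfloor F/(4K_1)\rfloor.$$

Consider $J$ blocks of $w$ slots, and the *cells* $(2K_1(j-1),2K_1j]$ of the file, for $1\le j\le2J$. A cell is *available* in a block if some run over that block, fed the actual packets, delivers it.

We work outside the exceptional event of Lemma 1(a). Since $w\le B$, the number $r$ of available cells in a block satisfies $2K_1r\le w+rK_1$. Thus $r\le w/K_1$. By the same lemma, a run with no ON slot delivers no cell.

For $0\le a<J$, call block $u$ *critical for $a$* if cell $a+u$ is available in it. Suppose that $T\le Jw$. For any receiver, consider the first $u$ such that its position after block $u$ exceeds $2K_1(a+u)$. Such a $u$ exists because $2K_1(a+J)<F$. The receiver delivers cell $a+u$ during block $u$. Hence *every receiver is ON at some time in a block that is critical for $a$.*

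Each block is critical for at most $w/K_1$ values of $a$. So at least $J/2$ values of $a$ have at most $2w/K_1$ critical blocks. Call these values *light*. The critical blocks of a light value contain at most $2w^2/K_1\le8\beta^2\Lambda$ slots. A receiver is OFF throughout a fixed set of this size with probability at least $e^{-\Lambda/2}$.

Under full feedback, there are $e^{O(B\Lambda)}$ such sets of slots. Each of them meets the patterns of all $N$ receivers with probability at most $e^{-\sqrt N}$. As $B\Lambda=N^{o(1)}$, we get $\Pr(T\le Jw)\to0$.

Under minimal feedback, the critical blocks are fixed once $W$ is given. Since $w/K_1\le\Lambda$, we can greedily choose $\Omega(J/\Lambda^2)$ light values whose sets of critical blocks are disjoint. By independence across these sets and across receivers,

$$\Pr(T\le Jw)\le\exp\big(-\Omega(NJe^{-\Lambda/2}/\Lambda^2)\big)+o(1).$$

This tends to $0$, because $NJ=e^{(1-o(1))\Lambda}$.

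In both cases $\mathbb E[T]\ge(1-o(1))Jw$, and so $D^*=\Omega(\sqrt{\Lambda/K})$.

*Case 2) $K/\Lambda$ has a finite positive limit.* We must show that $\liminf D^*>0$. Otherwise $\zeta=\max\{D^*,\Lambda^{-1/2}\}$ tends to $0$ along a subsequence. Enlarge the buffer to $K'=\lceil\Lambda/\zeta\rceil$, which cannot increase the optimal overhead. We have $K'/\Lambda\to\infty$, $\ln(K'B)=o(\Lambda)$ and $F\ge K'^2$. Section III then gives $D^*=\Omega(\sqrt\zeta)$, which contradicts $D^*\le\zeta$. ∎

## VI. Conclusions

In the regime (1), we found the order of the optimal overhead of in-order broadcast for every buffer size, and its constant when $K\gg\Lambda$. For such buffers, no scalar linear code improves on chunked RLNC with the LR policy to first order, whatever feedback it uses. Dividing packets among tapered chunks removes one third of the overhead, and no code removes more. For general codes, minimal feedback changes the answer only by replacing $\ln N$ with $\ln(NF)$.

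The constant for $K=O(\Lambda)$ remains open. Under full feedback, our lower bounds also do not cover a fixed number of receivers, or packets long enough to carry separate control information for each receiver.

## Appendix A: Proof of Lemma 1

For (a), fix $r$, the block, and the receiver, starting position, delivered interval and pattern of each run. There are $2^{O(rB)+rw}$ choices. The outputs are determined by the $r$ buffers and the packets in $\bigcup A_j$. So the content of $W$ on the union of the intervals must be one of at most $2^{B(|\bigcup A_j|+rK)}$ fixed strings.

If the union is longer than stated, this has probability at most $2^{-rCB-rw}$. For large $C$, the sum over all choices and all $r$ is $O(2^{-B})$.

For (b), condition on the channel states, which are independent of $W$. Repeat the argument with $r=1$ and with no union over patterns.

For scalar linear codes, the delivered unit vectors lie in the span of the buffers and the received vectors. Both statements follow by counting dimensions. ∎

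## Appendix B: Proof of Lemma 2

We define windows $(s,s+\ell]$ and positions $z_s$. Call a pair $(i,s)$ *eligible* if $P_i(s)\le z_s$. We first establish the following on $\{T\le n\}$, outside a negligible event:

$(*)$ A fraction of the pairs bounded away from zero is eligible, and $P_i(s+\ell)\ge z_s+G$ for all pairs.

If $n\le e^{\gamma\Lambda}$, use the single window $s=0$, with $\ell=n$, $G=F$ and $z_0=0$. Then (3) and $(*)$ are immediate, and we pass to Step 3.

Otherwise, put

$$\ell_0=\lceil e^{\gamma\Lambda/4}\rceil,\qquad\ell=\ell_0^2,\qquad G=\lceil p(1-c'\varepsilon)\ell\rceil,\qquad\theta=1/K.$$

Round $n$ up to a multiple $n'$ of $\ell_0$, and divide time into blocks of $\ell_0$ slots. Use the windows with $s$ a multiple of $\ell_0$ and $s+\ell<n'$. There are $(1-o(1))n'/\ell_0$ of them.

*Step 1) The receivers stay close together.* Under full feedback, call the $N$ actual runs *admissible*. Under minimal feedback, consider all runs over $[1,n']$ from the initial state that are fed the actual packets. Call one admissible if it delivers the file and has at most $(p+\theta)\ell_0$ ON slots in each block.

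Let $Y(t)$ be the least position of an admissible run at time $t$, or $0$ if there is none. Put $z_s=Y(s+\ell)-G$. For each block choose, by a fixed rule, a *trailing run* that attains $Y$ at the start of the block. Under minimal feedback, $Y$ and the trailing runs depend only on $W$.

Since $\theta^2\ell_0/B\to\infty$, Hoeffding's inequality gives the following for every receiver and block, outside a negligible event:

- The receiver has at most $(p+\theta)\ell_0$ ON slots.
- The union of its pattern with that of the trailing run has at most $(2p-p^2+2\theta)\ell_0$ slots.

Under full feedback, the second statement follows from a union bound over pairs of receivers. Under minimal feedback, it follows from the independence of the channels and $W$.

On $\{T\le n\}$ the actual runs are now admissible. Hence $P_i\ge Y$, which is the second part of $(*)$.

In each block, the trailing run delivers the interval traversed by $Y$. By Lemma 1, both $Y$ and $P_i$ advance by at most $(p+o(1))\ell_0$ per block. Each advances by $F=(p-o(1))n'$ in total. So in all but an $o(1)$ fraction of the blocks, both advance by at least $(p-p^2/4)\ell_0$.

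In such a block the two traversed intervals intersect, because Lemma 1(a) bounds their union by $(2p-p^2+o(1))\ell_0$. Therefore, uniformly in $i$,

$$P_i(t)\le Y(t)+\ell_0 \tag{5}$$

at all but an $o(1)$ fraction of the block starts $t$.

*Step 2) Many windows are efficient.* Fix $i$. Define the *deficit* of a block as $(p+2\theta)\ell_0$ minus the advance of $P_i$. By Lemma 1(b), deficits are nonnegative. Their sum is

$$(p+2\theta)n'-F\le(c+o(1))\varepsilon pn'.$$

Each block lies in at most $\ell_0$ windows. So the average deficit of a window is at most $(c+o(1))\varepsilon p\ell$.

Fix $c''\in(c,c')$. By Markov's inequality, $P_i$ advances by at least $p(1-c''\varepsilon)\ell$ in at least a fraction $1-c/c''-o(1)$ of the windows. This advance exceeds $G+\ell_0$. If (5) also holds at time $s+\ell$, then $(i,s)$ is eligible. This proves $(*)$.

*Step 3) Some eligible pair is very reliable.* For an eligible pair, consider the run of receiver $i$ from its actual state at time $s$, fed the actual packets of the window. Let $f_{i,s}$ be the $\mu$-measure of the patterns for which it fails to deliver $(z_s,z_s+G]$. For other pairs let $f_{i,s}=0$.

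For scalar linear codes, first project the buffer and the vectors $v_t$ on the coordinates $z_s+1,\dots,z_s+G$. A pattern then fails if no sequence of legal moves delivers these $G$ packets. Legal moves project to legal moves. In either model, $(*)$ implies that no eligible pair has a failing actual pattern.

Under full feedback, condition on $W$ and on the channel states up to time $s$. Fix a candidate for $z_s$ and a candidate string of packets, or of projected vectors. These determine eligibility and the sets of failing patterns. The probability that all eligible receivers avoid their failing sets is at most $\exp(-\sum_if_{i,s})$. Over all $s$ there are at most $2^{B\ell^2+O(B)}$ candidates. So, outside a negligible event, $(*)$ implies $\sum_if_{i,s}\le B\ell^2$ for every $s$.

Under minimal feedback, condition on $W$. This fixes the packets and all $z_s$, so $f_{i,s}$ is determined at time $s$. The windows in one residue class of $s$ modulo $\ell$ are disjoint. Along such a class, the partial products of

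$$\mathbf 1\{\text{no eligible pair fails in window }s\}\,\exp\Big(\sum_if_{i,s}\Big)$$

form a nonnegative supermartingale starting at $1$. So the probability that no pair fails, while the sum of $f_{i,s}$ over the class exceeds $2B$, is at most $e^{-2B}$. There are at most $\ell\le e^B$ classes. Outside a negligible event, $(*)$ thus implies $\sum_{i,s}f_{i,s}\le2B\ell$. There are at least $NF/\ell$ pairs.

In both cases the average of $f_{i,s}$ over all pairs is at most $2B\ell^2e^{-\Lambda}$. By $(*)$, some eligible pair has

$$f_{i,s}=O(B\ell^2e^{-\Lambda})\le e^{-(1-3\gamma)\Lambda}.$$

By (2), this happens with probability at least $1/(2K)$. Any one such outcome proves (b). For (a), the triple $(i,s,z_s)$ takes $2^{O(B)}$ values. One value therefore works on an event $\mathcal E$ of probability at least $2^{-O(B)}$. ∎

## Appendix C: Proof of Lemma 3

Let $\Phi$ be the sum over slots of $\ln\frac{p-\delta_t}p$ if the slot is ON, and of $\ln\frac{q+\delta_t}q$ if it is OFF. Given the history, the $t$-th term has mean $(1+o(1))\delta_t^2/(2pq)$ and lies in an interval of length $O(\delta_t)$.

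Put $\lambda'=(1+\lambda)/2$. The Azuma-Hoeffding inequality gives $\Pr(\Phi>\lambda'\Lambda)\le e^{-c_1\Lambda}$, where $c_1>0$ depends only on $p$ and $\lambda$.

Let $V$ be the generated pattern and $\mathcal B$ the given set. Successive conditioning gives $\mathbb E[e^{-\Phi}\mathbf 1\{V\in\mathcal B\}]=\mu(\mathcal B)$. Hence

$$\Pr(V\in\mathcal B)\le e^{-c_1\Lambda}+e^{-(1-\lambda'-3\gamma)\Lambda},$$

which is at most $e^{-3\gamma\Lambda}$ for small $\gamma$ and large $\Lambda$. ∎

## Appendix D: Proof of Lemma 4

Write $n(a,b)=\mathbb E|A\cap(a,b]|$, so that $H(Q(a,b])\le n(a,b)$. Let $Y(t)$ be the least position of a run of the family at time $t$. Then $Y(0)=0$ and $Y(\ell)=G$.

Collect the intervals $(a_{j-1},a_j]$ into *groups* of $\lceil\varepsilon^{-1/2}\rceil$ consecutive intervals, the last group possibly smaller. There are $O(\sqrt\varepsilon\,\ell/K)$ groups. For a group covering $(a,b]$, put

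$$\rho=n(a,b)-H(Q(a,b]\mid Q(0,a])\ge0,\qquad\overline W=W(0,Y(b)].$$

For $a\le t\le b$, the chain rule gives

$$I(Q(0,t];Q(t,b])\le n(t,b)-H(Q(t,b]\mid Q(0,t])\le\rho. \tag{6}$$

Consider interval $j$ of this group. Abbreviate $Q^-=Q(0,a_{j-1}]$ and $Q^\circ=Q(a_{j-1},t_j]$. Since $Q^-$, $Q^\circ$ and $\widehat W_j$ are functions of $Q(0,t_j]$, inequality (6) gives

$$H(Q^\circ\mid Q^-,\widehat W_j)\le\rho+H(Q^\circ\mid Q^-,\widehat W_j,Q(t_j,b]).$$

Given its state at time $t_j$ and the packets $Q(t_j,b]$, the chosen run can be continued to time $b$. Its position is then at least $Y(b)$. So this state, $Y(b)$, $\widehat W_j$ and $Q(t_j,b]$ determine $\overline W$. The state and $Y(b)$ have entropy at most $K+O(1)$. The inequality of the lemma therefore holds with

$$\xi_j=\rho+H(Q(a_{j-1},a_j]\mid Q(0,a_{j-1}],\overline W)+O(1).$$

It remains to sum the three terms. The last one contributes $O(\ell/K)$.

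Since $Q(0,\ell]$ determines $W$, the sum of $\rho$ over the groups is at most $\mathbb E|A|-H(W)=O(\varepsilon\ell)$. Each group is counted at most $\lceil\varepsilon^{-1/2}\rceil$ times, so the first term contributes $O(\sqrt\varepsilon\,\ell)$.

By the chain rule, the middle terms of one group sum to at most $H(Q(a,b]\mid\overline W)$. Put

$$\Psi=\big(Y(a),\,Y(b),\,W(Y(a),Y(b)]\big).$$

A run that is at position $Y(a)$ at time $a$ delivers $(Y(a),Y(b)]$ during $(a,b]$. Thus $\Psi$ is determined by $Q(a,b]$, the two endpoints, and the index and state of that run. Consequently,

$$H(Q(a,b],\Psi)\le n(a,b)+K+O(1).$$

On the other hand, $H(W\mid\Psi)\le G-\mathbb E[Y(b)-Y(a)]$. Hence $H(\Psi)\ge\mathbb E[Y(b)-Y(a)]-O(K)$. Since $\overline W$ and $Y(a)$ determine $\Psi$,

$$H(Q(a,b]\mid\overline W)\le n(a,b)-\mathbb E[Y(b)-Y(a)]+O(K).$$

Summing over the groups gives $\mathbb E|A|-G+O(\sqrt\varepsilon\,\ell)$. Altogether, $\sum_j\xi_j=O(\sqrt\varepsilon\,\ell)=o(\ell)$. ∎

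## Appendix E: Proof of Lemma 5

Suppose first that $U$ has law $\nu$ and is independent of $(X,\Theta)$. Put

$$e_t=H(X_t\mid X_{\mathcal K\cap[1,t)},U_1,\dots,U_{t-1},\Theta).$$

The chain rule gives $H(X_{\mathcal K}\mid U,\Theta)=\sum_t\Pr(t\in\mathcal K)e_t\ge\beta\sum_te_t$. Since conditioning reduces entropy, $H(X_{\mathcal N}\mid X_{\mathcal K},U,\Theta)\le\alpha\sum_te_t$. So the inequality holds with no error term.

For the general case we use Marton's inequality [15]. It states that any law $\pi$ on a product of $L$ finite sets can be coupled with a product law $\nu$ so that the expected Hamming distance is at most $\sqrt{L\,\mathrm{KL}(\pi\|\nu)}$.

Apply it conditionally on $(X,\Theta)$. We obtain labels $\widetilde U$ with law $\nu$, independent of $(X,\Theta)$. By Jensen's inequality, they differ from $U$ in at most $\sqrt{L\iota}$ slots on average. Let $\Delta$ list these slots, together with both labels and the packet of each. An entry takes $O(B)$ bits, so $H(\Delta)=O(1+\sqrt{L\iota})$.

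Given $\Delta$, each of the tuples

$$(\Theta,U),\qquad(\Theta,U,X_{\mathcal K}),\qquad(\Theta,U,X_{\mathcal K},X_{\mathcal N})$$

determines its counterpart for $\widetilde U$, and conversely. The entropies of corresponding tuples therefore differ by at most $H(\Delta)$. Both conditional entropies in the lemma are differences of these entropies, so the general case follows from the independent one. ∎
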